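# INTHOP Revisited: A Short Proof of Global Convergence for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing one modified Hessian over many iterations lowers the cost of Newton-type methods on nonconvex problems. The INTHOP algorithm of Kumar et al. does this with interval Hessians, and its main theorem states that the gradient tends to zero along every bounded run. The original proof rests on three estimates: (1) an upper bound on the search direction, (2) a lower bound on the step length, and (3) a lower bound on the decrease per iteration. We replace all three with one observation: a trial step that strictly passes the line search test at a limit point also passes it nearby. The proof uses no Taylor remainder, mean value theorem or Lipschitz constant, and it covers every variant of INTHOP. We also show that the Hessian shifts stay bounded, which the original analysis takes for granted, and we allow the regularization parameter to vary.

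## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ have continuous second derivatives, with no convexity assumed. The problem of interest is

$$\min_{\mathbf{x}\in\mathbb{R}^n} f(\mathbf{x}). \tag{1.1}$$

Kumar et al. [5] proposed the INTHOP algorithm for (1.1). It places a box around the current iterate and shifts the Hessian by an amount computed with interval arithmetic over that box. The shifted matrix is kept until an iterate leaves the box, and step lengths come from Armijo backtracking [2]. Their main result [5, Theorem 2] is that $\|\nabla f(\mathbf{x}_k)\|\to0$ whenever the iterates remain in a compact set.

Three classes of arguments are commonly used for such results: curvature estimates, analysis of rejected steps, and locally uniform decrease. The first class bounds $f$ above by a quadratic and derives an explicit lower bound on the step length. This is the route of [5], of Ueda and Yamashita [10] for a regularized Newton method, and of recent work such as [11]. The second class is represented by the theorem of Bertsekas on gradient related directions [3, Proposition 1.2.1]. The third class shows that $f$ drops by a fixed amount whenever an iterate comes near a given nonstationary point. It was developed in the algorithm models of Polak [8], and related local bounds on the step length appear in [7, 9].

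Curvature estimates have the advantage of giving explicit constants. However, they need a set containing the trial points, a bound on the Hessian over that set, and a comparison of the accepted step with a threshold. The argument of Bertsekas needs no curvature bound. In exchange, it first shows that the step lengths vanish along a subsequence, then applies the mean value theorem to the last rejected trial steps, and then takes a limit in which the point, direction and step all vary. The local analysis in [7, Section 5.1], which treats constrained problems, estimates a first-order remainder uniformly over a neighborhood.

*We show that the convergence of INTHOP requires no remainder estimate.* We take a limit of the iterate together with the stored matrix, so the age of that matrix plays no role. We then pick one trial step at the limit and keep it fixed. The only differential calculus used is the definition of a directional derivative, which is already needed to see that backtracking terminates.

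The idea of fixing a step at a nonstationary point and transferring its decrease to nearby points by continuity is classical. We take it from Polak [8], the closest earlier work, and claim no novelty for it. Our contribution is the resulting short proof for INTHOP, including the boundedness of the stored matrices and the case of a varying regularization parameter. No lemma of [5] and no general convergence theorem is used.

Section 2 fixes the notation, and Section 3 recalls the algorithm. Section 4 contains the proof, and Section 5 concludes. Appendix A shows that some restriction on the regularization parameter is necessary.

## 2. Notations

Vectors and matrices are written in bold, $I$ is the identity matrix, and $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix $\mathbf{A}$, we write $\lambda_{\min}(\mathbf{A})$ for the least eigenvalue and $\rho(\mathbf{A})$ for the spectral radius. The relation $\mathbf{A}\succeq cI$ means $\lambda_{\min}(\mathbf{A})\ge c$.

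A box $[\mathbf{b}]$ is a product of $n$ compact intervals. An interval matrix $[\mathbf{A}]$ consists of the matrices lying entrywise between two real endpoint matrices $\underline{\mathbf{A}}=(\underline a_{ij})$ and $\overline{\mathbf{A}}=(\overline a_{ij})$, which here are symmetric.

We abbreviate $f_k=f(\mathbf{x}_k)$ and $\mathbf{g}_k=\nabla f(\mathbf{x}_k)$. A subscript $k$ always denotes the value in use at iteration $k$, even if that value was computed earlier.

## 3. Methodology

This section restates the method of [5] with a single iteration counter.

### 3.1. Search Direction Construction

At iteration $k$, the method holds a box $[\mathbf{b}_k]$ with sides of length $\delta_k$. Its center $\mathbf{z}_k$ is one of $\mathbf{x}_0,\dots,\mathbf{x}_k$. The search direction is

$$\mathbf{p}_k=-\mathbf{H}_k^{-1}\mathbf{g}_k,\qquad \mathbf{H}_k=\nabla^2f(\mathbf{z}_k)+(2\alpha_k+c_1\tilde g_k)I. \tag{3.1}$$

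Here $c_1>0$ is fixed, $\alpha_k\ge0$ is the shift defined below, and $\tilde g_k>0$ is the regularization parameter.

### 3.2. Interval Hessian

The method presupposes that $\nabla^2f$ can be evaluated in interval arithmetic, so that each box $[\mathbf{b}]$ yields an interval matrix $[\nabla^2f]([\mathbf{b}])$. Such an evaluation has two standard properties [6]:

- **Enclosure.** If $\mathbf{x}\in[\mathbf{b}]$, then $\nabla^2f(\mathbf{x})\in[\nabla^2f]([\mathbf{b}])$.
- **Isotonicity.** If $[\mathbf{b}]\subseteq[\mathbf{b}']$, then $[\nabla^2f]([\mathbf{b}])\subseteq[\nabla^2f]([\mathbf{b}'])$.

### 3.3. $\alpha$ Calculation Methods

Put $[\mathbf{A}]=[\nabla^2f]([\mathbf{b}_k])$. The shift is $\alpha_k=\max\{0,-\ell/2\}$, where $\ell$ is the Gerschgorin, E-matrix or Mori–Kokame bound:

$$\begin{aligned}
\ell_{\rm GGN}&=\min_i\Big(\underline a_{ii}-\sum_{j\ne i}\max\{|\underline a_{ij}|,|\overline a_{ij}|\}\Big),\\
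\ell_{\rm EM}&=\lambda_{\min}(\widetilde{\mathbf{M}}+\mathbf{R})-\rho(\widetilde{\mathbf{R}}+\mathbf{R}),\\
\ell_{\rm MK}&=\lambda_{\min}(\underline{\mathbf{A}})-\rho(\overline{\mathbf{A}}-\underline{\mathbf{A}}).
\end{aligned}$$

In these formulas, $\mathbf{R}=(\overline{\mathbf{A}}-\underline{\mathbf{A}})/2$, and $\widetilde{\mathbf{R}}$ is $\mathbf{R}$ with its diagonal set to zero. The matrix $\widetilde{\mathbf{M}}$ is $(\overline{\mathbf{A}}+\underline{\mathbf{A}})/2$ with its diagonal replaced by that of $\underline{\mathbf{A}}$.

Each $\ell$ is a continuous function of the endpoint matrices. Each also satisfies $\ell\le\lambda_{\min}(\mathbf{A})$ for every symmetric $\mathbf{A}\in[\mathbf{A}]$; see [1, 4]. By enclosure, this applies to $\nabla^2f(\mathbf{z}_k)$, and therefore

$$\mathbf{H}_k\succeq c_1\tilde g_kI. \tag{3.2}$$

### 3.4. Algorithm Structure

As the theorem concerns infinite runs, the stopping tests are omitted.

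**Algorithm 1 (INTHOP [5]).** Choose $\mathbf{x}_0\in\mathbb{R}^n$, numbers $\delta_0,c_1,\theta_{\rm init}>0$, and $\eta,\nu\in(0,1)$. The set of trial steps is $\Theta=\{\theta_{\rm init}\nu^j:j=0,1,\dots\}$. For $k=0,1,\dots$, do the following.

1. If $k=0$ or $\mathbf{x}_k\notin[\mathbf{b}_{k-1}]$, perform an *update*: set $\mathbf{z}_k=\mathbf{x}_k$, select $\delta_k$, compute $\alpha_k$, and take $\tilde g_k>0$ with $\tilde g_k\ge\|\mathbf{g}_k\|$. Otherwise, keep the previous values of these four quantities.
2. Compute $\mathbf{p}_k$ from (3.1).
3. Set $\mathbf{x}_{k+1}=\mathbf{x}_k+\theta_k\mathbf{p}_k$, where $\theta_k$ is the largest $\theta\in\Theta$ such that

$$f(\mathbf{x}_k+\theta\mathbf{p}_k)\le f_k+\eta\theta\,\mathbf{g}_k^\top\mathbf{p}_k. \tag{3.3}$$

The variants differ only in the width selected at an update with $k\ge1$.

- **INTHOP:F** keeps $\delta_k=\delta_0$.
- **INTHOP:A1** has parameters $r,\beta>0$ and sets $\delta_k=\tau_k\delta_{k-1}$, where
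$$\tau_k=\frac{r\,\|\mathbf{p}_{k-1}\|_1}{\sqrt n\,\sqrt{\|\mathbf{p}_{k-1}\|^2+\beta}}\le r.$$
- **INTHOP:A2** has parameters $0<\delta_{\min}<\delta_{\max}$. A ratio test, whose form will not matter, selects $\delta_k$ from $\max\{\delta_{k-1}/2,\delta_{\min}\}$, $\delta_{k-1}$ and $\min\{4\delta_{k-1},\delta_{\max}\}$.

To see that Step 3 is well defined, suppose that $\nabla f(\mathbf{x})^\top\mathbf{p}<0$. As $\theta\downarrow0$, the quotient $(f(\mathbf{x}+\theta\mathbf{p})-f(\mathbf{x}))/\theta$ tends to $\nabla f(\mathbf{x})^\top\mathbf{p}$, which is less than $\eta\nabla f(\mathbf{x})^\top\mathbf{p}$. Hence some $\theta\in\Theta$ satisfies

$$f(\mathbf{x}+\theta\mathbf{p})<f(\mathbf{x})+\eta\theta\,\nabla f(\mathbf{x})^\top\mathbf{p}. \tag{3.4}$$

By (3.2), this applies to $(\mathbf{x}_k,\mathbf{p}_k)$ whenever $\mathbf{g}_k\ne\mathbf{0}$. If $\mathbf{g}_k=\mathbf{0}$, then (3.3) holds trivially and the iterates stay at $\mathbf{x}_k$. In both cases, $f_{k+1}\le f_k$.

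## 4. Global Convergence

We first check that the stored matrices are bounded and then prove the theorem. The results hold for all three variants and all three choices of $\ell$, under the assumption made in [5].

**Assumption 1.** All iterates lie in a compact set $\mathcal{S}$.

The analysis in [5, Section 4] treats $\tilde g_k$ as one positive constant $\tilde g$ for the whole run. We allow any bounded sequence. That analysis also treats the shift as a constant, although it is recomputed on each box. The following lemma supplies the missing bound.

**Lemma 1.** *Suppose that Assumption 1 holds and $\{\tilde g_k\}$ is bounded. Then $\{\alpha_k\}$ and $\{\mathbf{H}_k\}$ are bounded.*

*Proof.* For F and A2, the widths are bounded by construction. For A1, an update at $k\ge1$ occurs only if $\delta_{k-1}/2<\|\mathbf{x}_k-\mathbf{z}_{k-1}\|\le\operatorname{diam}\mathcal{S}$, so the new width is at most $2r\operatorname{diam}\mathcal{S}$.

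Since the centers lie in $\mathcal{S}$, a single box contains every $[\mathbf{b}_k]$. By isotonicity, the endpoints of the interval Hessians are bounded. Hence so are $\alpha_k$, by continuity of $\ell$, and $\nabla^2f(\mathbf{z}_k)$, by enclosure. The claim follows from (3.1). ∎

We can now prove the main result. Its second assertion contains Theorem 2 of [5].

**Theorem 1.** *Suppose that Assumption 1 holds and $\{\tilde g_k\}$ is bounded. Then $\min\{\|\mathbf{g}_k\|,\tilde g_k\}\to0$. In particular, if $\tilde g_k$ is a positive constant, or is merely bounded away from zero, then*

$$\lim_{k\to\infty}\|\mathbf{g}_k\|=0.$$

*Proof.* Suppose that, for some $\epsilon>0$, infinitely many $k$ satisfy $\|\mathbf{g}_k\|\ge\epsilon$ and $\tilde g_k\ge\epsilon$. By Assumption 1 and Lemma 1, these indices have a subsequence $\mathcal{K}$ along which $\mathbf{x}_k\to\mathbf{x}$ and $\mathbf{H}_k\to\mathbf{H}$. Then $\mathbf{g}:=\nabla f(\mathbf{x})\ne\mathbf{0}$, and $\mathbf{H}\succeq c_1\epsilon I$ by (3.2). Along $\mathcal{K}$, therefore,

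$$\mathbf{p}_k\to\mathbf{p}:=-\mathbf{H}^{-1}\mathbf{g},\qquad\text{where }\ \mathbf{g}^\top\mathbf{p}<0.$$

Fix $\theta\in\Theta$ satisfying the strict inequality (3.4) at $(\mathbf{x},\mathbf{p})$. Both sides of (3.4) are continuous in $(\mathbf{x},\mathbf{p})$, so this same $\theta$ satisfies (3.3) for all large $k\in\mathcal{K}$. Since $\theta_k$ is the largest trial step that does so, $\theta_k\ge\theta$. For these $k$,

$$f_k-f_{k+1}\ \ge\ \eta\theta_k|\mathbf{g}_k^\top\mathbf{p}_k|\ \ge\ \eta\theta|\mathbf{g}_k^\top\mathbf{p}_k|\ \longrightarrow\ \eta\theta|\mathbf{g}^\top\mathbf{p}|>0.$$

But $\{f_k\}$ is nonincreasing and bounded below by $\min_{\mathcal{S}}f$, so $f_k-f_{k+1}\to0$. This is a contradiction. ∎

**Remark 1.** The proof of Theorem 1 uses only (3.2) and the boundedness of $\{\mathbf{H}_k\}$ from the construction of the matrices. It therefore also covers widths clipped to a fixed range, as in the experiments of [5], and any other rule that gives bounded shifts satisfying (3.2).

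The experiments of [5] use $\tilde g_k=\|\nabla f(\mathbf{z}_k)\|$, which may tend to zero and so falls outside the analysis given there. This choice is bounded under Assumption 1, and the next result applies to it.

**Corollary 1.** *Suppose that Assumption 1 holds and $\{\tilde g_k\}$ is bounded. Then $\liminf_{k\to\infty}\|\mathbf{g}_k\|=0$. Consequently, some accumulation point is stationary, and every positive gradient tolerance is met after finitely many iterations.*

*Proof.* Step 1 gives $\tilde g_k\ge\|\nabla f(\mathbf{z}_k)\|$, and $\mathbf{z}_k$ is an iterate. Hence $\inf_j\|\mathbf{g}_j\|\le\min\{\|\mathbf{g}_k\|,\tilde g_k\}\to0$. If this infimum is attained, all later gradients vanish. Otherwise, it is approached along a subsequence. The remaining claims follow from compactness of $\mathcal{S}$ and continuity of $\nabla f$. ∎

We do not claim the full limit when $\inf_k\tilde g_k=0$.

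## 5. Conclusion

This article proved the global convergence theorem of INTHOP from three facts: (i) the iterates and stored matrices have a convergent subsequence, (ii) some trial step strictly passes the Armijo test at a nonstationary limit, and (iii) strict inequalities between continuous functions persist nearby. The argument covers all variants of the method and permits a varying regularization parameter.

A limitation of the argument is that it is qualitative, like the theorem it proves. Explicit iteration bounds still call for curvature estimates such as those in [5, 10].

## References

[1] C. S. Adjiman, S. Dallwig, C. A. Floudas and A. Neumaier (1998). A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. *Computers & Chemical Engineering*, 22:1137–1158.

[2] L. Armijo (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16:1–3.

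[3] D. P. Bertsekas (1999). *Nonlinear Programming*, 2nd edition. Athena Scientific.

[4] T. Mori and H. Kokame (1994). Eigenvalue bounds for a certain class of interval matrices. *IEICE Transactions on Fundamentals*, E77-A:1707–1709.

[5] K. Kumar, A. Sharma, G. Dingwani, N. Gupta, V. Gupta and I. Bajaj (2025). INTHOP: A second-order globally convergent method for nonconvex optimization. arXiv:2510.22342.

[6] R. E. Moore, R. B. Kearfott and M. J. Cloud (2009). *Introduction to Interval Analysis*. SIAM.

[7] G. Olikier and I. Waldspurger (2024). Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.

[8] E. Polak (1997). *Optimization: Algorithms and Consistent Approximations*, Chapter 1. Springer.

[9] T. T. Truong and T. H. Nguyen (2018). Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning. arXiv:1808.05160.

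[10] K. Ueda and N. Yamashita (2010). Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization. *Applied Mathematics and Optimization*, 62:27–46.

[11] Vo Thanh Phat and T. Tran (2026). New globalized Newton-type methods for nonconvex optimization problems. arXiv:2607.23433.

## Appendix A. Unbounded Regularization

The pseudocode in [5] asks only that the positive number $\tilde g$ be at least the gradient norm at each update. The following example shows that the convergence theorem fails if arbitrary new values are allowed. It is not needed for the proofs above.

Apply INTHOP:A1, as stated in Section 3.4, to $f(x)=x^2/2$ with

$$x_0=2,\quad \delta_0=0.1,\quad r=2,\quad \beta=\theta_{\rm init}=1,\quad c_1=\eta=10^{-3}.$$

The interval Hessian is $[1,1]$, so $\alpha_k=0$. At an update in iteration $k$, choose $\tilde g_k=(2^{k+1}+1)/c_1$. We show by induction that every iteration is an update, that $x_k=1+2^{-k}$, and that $\delta_k\le0.1$ and $\delta_k<2^{-k}$.

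These statements hold for $k=0$. If they hold for $k$, then $\tilde g_k\ge|g_k|$, $H_k=2^{k+1}+2$ and $p_k=-2^{-k-1}$. The unit step satisfies (3.3) because $|p_k|/2\le(1-\eta)x_k$. Thus $x_{k+1}=1+2^{-k-1}$, which lies outside the current box because $|p_k|>\delta_k/2$. Finally, $\tau_{k+1}\le2|p_k|=2^{-k}$ gives $\delta_{k+1}\le0.1\cdot2^{-k}$, which completes the induction.

The iterates remain in $[1,2]$, yet $g_k=x_k\to1$. Hence the boundedness of $\{\tilde g_k\}$ cannot be dropped from Theorem 1.
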